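# Global minimization under a sharp growth condition by an alternating direction method of multipliers with dual-relaxed term

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of $F(Ax)+G(y)+H(x,y)$, where $F$ is convex with an $l$-Lipschitz gradient and $G+H$ is a nonconvex and nonsmooth function whose ADMM subproblem can be solved globally. Liu, Wang and Dang added a dual-relaxed term to the multiplier update of ADMM and studied convergence to critical points for a large penalty. We show that, in a two-block scheme with a small penalty, this term leads to global minimizers. Our hypothesis is that the relaxation given by the proximal hull of curvature $\rho$ is exact at a minimizer and grows quadratically with modulus $\mu\le l$. If $\rho<\mu$, the method with suitable parameters converges to that minimizer from every starting point, with linear factor $1-(\mu-\rho)^2/(400\mu l)$. Without the dual-relaxed term it can fail for every choice of parameters. For $l\ge100\mu$ and large dimension, no deterministic method based on the same subproblem has a better factor, apart from the constant. If $\rho>\mu$, exponentially many subproblems can be necessary. As an application, slightly more than $2\omega^2$ Gaussian measurements suffice to recover a point of any closed set by projections, where $\omega$ is the Gaussian width of the feasible directions. The constant $2$ is optimal, in the worst case over sets, among methods that use subexponentially many projections.

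**Keywords:** Dual-relaxed term; ADMM; Global minimization; Proximal hull; Oracle complexity; Compressed sensing

## 1 Introduction

We are concerned with the structured problem studied in [6, 17],

$$\min_{(x,y)\in R^m\times R^q}\{F(Ax)+G(y)+H(x,y)\},\tag{1.1}$$

where $A:R^m\to R^p$ is linear. In this paper $F:R^p\to R$ is convex with an $l$-Lipschitz gradient. The functions $G$ and $H$ may be nonconvex, nonsmooth and extended-valued. Sparse regression, low-rank recovery and least squares over a finite set all have this form.

With $g(w)=\inf\{G(y)+H(x,y):Ax=w\}$, problem (1.1) reduces to

$$\min_{z\in R^p}\ \Phi(z):=F(z)+g(z).\tag{1.2}$$

An important case, in which $A$ is the identity and $g$ is the indicator $\iota_C$ of a closed set, is

$$\min_{z\in C}\ \tfrac12\|Bz-b\|^2 .\tag{1.3}$$

Splitting methods introduce the constraint $Ax=z$ and the augmented Lagrangian

$$L_\beta(x,y,z,u)=F(z)+G(y)+H(x,y)+\langle u,Ax-z\rangle+\frac\beta2\|Ax-z\|^2 .$$

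Bolte et al. [5] and Boţ et al. [6] proved convergence of alternating schemes to critical points by means of the Kurdyka–Łojasiewicz property. For the alternating direction method of multipliers (ADMM), Li and Pong [15] and Themelis and Patrinos [24] obtained stationarity when $\beta$ is large relative to $l$. Recent studies such as [18, 27] also concern stationarity or local convergence. Liu et al. [17] added an inertial proximal term $\tau\|z-\hat z^k\|^2$ to the $z$-subproblem and used the multiplier update

$$u^{k+1}=u^k+\beta(Ax^{k+1}-z^{k+1})-2\tau(z^{k+1}-\hat z^k),\qquad \hat z^k=z^k-\theta(z^k-z^{k-1}).$$

Its last summand is the dual-relaxed term. Their analysis again uses a large penalty and aims at a critical point, so it leaves open what this term achieves that ordinary ADMM does not. Criticality can be a very weak conclusion: when $C$ is finite, every feasible point of (1.3) is a local minimizer.

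Global guarantees for (1.3) are known for the projected gradient method. For general sets they ask $B$ to be nearly isometric on $C$, with restricted condition number below $2$ [4, 11]. For Gaussian $B$, Oymak et al. [22] proved recovery over a nonconvex set from about $32\omega^2$ measurements, where $\omega$ is the Gaussian width of the feasible directions. About $\omega^2$ measurements suffice for a convex set [8]. For sparse vectors, larger condition numbers can be handled by enlarging the sparsity level [2, 13].

We show that the dual-relaxed term lets ADMM go beyond these guarantees. Let $\Phi_\rho$ be the function obtained from $\Phi$ by replacing $g$ with its proximal hull of curvature $\rho$ (Definition 2.1), and consider the condition

$$\Phi_\rho(z)\ge\Phi(z^*)+\frac\mu2\|z-z^*\|^2\qquad\text{for all }z,\tag{1.4}$$

with $0<\mu\le l$. For $\rho=0$ it says that the convex relaxation is exact and grows quadratically. It becomes weaker as $\rho$ increases, and it allows $\Phi$ to have any number of spurious local minimizers. Our contributions are the following.

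(1) If $\rho<\beta<\mu$ and $\tau$ is large enough, a two-block dual-relaxed ADMM with globally solved subproblems converges linearly to the global minimizer from every starting point. Suitable parameters give the factor $1-(\mu-\rho)^2/(400\mu l)$ (Theorem 3.1). If the dual-relaxed term is deleted, this fails on a single three-dimensional problem for all $\beta$ and $\tau$ (Example 4.1).

(2) The rate and the threshold $\rho=\mu$ are optimal among methods that access $g$ through the same subproblem. For $l\ge100\mu$ and large dimension, no deterministic method, inertial or not, beats the factor $1-30(\mu-\rho)^2/(\mu l)$ (Theorem 3.2). For each ratio $\rho/\mu>1$, even randomized methods can need exponentially many subproblems (Corollary 4.2).

(3) For (1.3) with an arbitrary closed set and exact data, slightly more than $2\omega^2$ Gaussian measurements suffice, and no restricted isometry is needed (Theorem 4.1 and Corollary 4.1). For some sets, no method with subexponentially many projections succeeds with a constant smaller than $2$ (Theorem 4.2).

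Several ingredients come from earlier work. The proximal hull is classical [23] and has been used as a relaxation under the name quadratic envelope [7]. Its expression through a variance resembles the $Q$-aggregation functional [9]. Averaging long proximal steps, each compared only with the solution, was used for convex problems by Allen-Zhu et al. [1], and within an augmented Lagrangian method by Garber et al. [10]. Liao et al. [16] showed that the proximal point method converges linearly on a $\rho$-weakly convex function whose growth modulus exceeds $\rho$. Applying that method here would require the proximal map of $\Phi_\rho$, which is not available. Our starting point is that the dual-relaxed term performs a hidden averaging, through which the iteration acts on $\Phi_\rho$ without evaluating it.

Section 2 collects the tools. Section 3 states the algorithm and proves its convergence and optimality. Section 4 treats two examples, and Section 5 concludes.

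## 2 Notation and preliminaries

The norm $\|\cdot\|$ is Euclidean. The letter $W$ always denotes a random vector with finitely many values, all in $\operatorname{dom}g$, and $\operatorname{Var}W=E\|W-EW\|^2$. If $W'$ equals a fixed point $w$ with probability $\lambda$ and is otherwise distributed as $W$, then

$$\operatorname{Var}W'=(1-\lambda)\operatorname{Var}W+\lambda(1-\lambda)\|w-EW\|^2 .\tag{2.1}$$

**Definition 2.1** (Relaxed objective) For $\rho\ge0$, put

$$\mathcal R_\rho(W)=F(EW)+Eg(W)+\frac\rho2\operatorname{Var}W,\qquad \Phi_\rho(z)=\inf\{\mathcal R_\rho(W):EW=z\}.$$

Equivalently, $\Phi_\rho=F+\operatorname{conv}(g+\frac\rho2\|\cdot\|^2)-\frac\rho2\|\cdot\|^2$. Up to closure, $\Phi_\rho-F$ is the proximal hull of $g$.

**Definition 2.2** (Projection method) Let $g=\iota_C$. A projection method knows $F$ completely and may perform any computation. It learns about $C$ by submitting points $v$ and receiving a nearest point of $C$ to $v$. A finite set $C$ is listed in a fixed order, and the first nearest point is returned.

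**Lemma 2.1** ([21, Theorem 2.1.5]) *If $F$ is convex with an $l$-Lipschitz gradient, then for all $z,z'$,*

$$\frac1{2l}\|\nabla F(z')-\nabla F(z)\|^2\le F(z')-F(z)-\langle\nabla F(z),z'-z\rangle\le\frac l2\|z'-z\|^2,\tag{2.2}$$

$$\|\nabla F(z')-\nabla F(z)\|^2\le l\langle\nabla F(z')-\nabla F(z),z'-z\rangle,\tag{2.3}$$

$$F\Big(\frac{z+z'}2\Big)\le\frac{F(z)+F(z')}2-\frac1{8l}\|\nabla F(z')-\nabla F(z)\|^2 .\tag{2.4}$$

For a bounded set $S\subset R^p$, the Gaussian width is $\omega(S)=E\sup_{d\in S}\langle\mathsf g,d\rangle$, where $\mathsf g$ is standard normal. For a random matrix with rows $\varphi_1,\dots,\varphi_n$, put $\omega_n(S)=E\sup_{d\in S}\langle n^{-1/2}\sum_i\epsilon_i\varphi_i,d\rangle$, where the $\epsilon_i$ are independent random signs. Both widths are monotone, positively homogeneous and unchanged by taking convex hulls.

**Lemma 2.2** (Gordon [12], Mendelson [19]; see [25, Propositions 3.3 and 5.1]) *Let $S$ be a set of unit vectors, $B$ a random $n\times p$ matrix and $t>0$. Each of the following bounds holds with probability at least $1-e^{-t^2/2}$.*

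(i) *If the entries of $B$ are independent and standard normal, then $\inf_{d\in S}\|Bd\|\ge\sqrt{n-1}-\omega(S)-t$.*

(ii) *If the rows are independent copies of $\varphi$, and $\Pr(|\langle\varphi,d\rangle|\ge2\alpha)\ge\pi_0$ for all $d\in S$ and some $\alpha>0$, then $\inf_{d\in S}\|Bd\|\ge\alpha\pi_0\sqrt n-2\omega_n(S)-\alpha t$.*

**Lemma 2.3** (see [3, 26]) *Let $\zeta$ be uniform on the unit sphere of $R^p$, let $\|v\|=1$ and let $0<t<1$. Then $\Pr(\langle v,\zeta\rangle\ge t)\le e^{-pt^2/2}$. For fixed $t$, this probability equals $(1-t^2)^{p/2+o(p)}$ as $p\to\infty$. The sphere has a $t$-net with at most $(3/t)^p$ points.*

## 3 Algorithm and its convergence

**Algorithm 3.1** Choose $\beta,\tau>0$ and $z^0\in R^p$, and set $u^0=\nabla F(z^0)$. For $k\ge0$, compute

$$(x^{k+1},y^{k+1})\in\arg\min_{x,y}L_\beta(x,y,z^k,u^k),\tag{3.1a}$$

$$z^{k+1}=\arg\min_z\big\{L_\beta(x^{k+1},y^{k+1},z,u^k)+\tau\|z-z^k\|^2\big\},\tag{3.1b}$$

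$$u^{k+1}=u^k+\beta(Ax^{k+1}-z^{k+1})-2\tau(z^{k+1}-z^k).\tag{3.1c}$$

**Remark 3.1** Steps (3.1b) and (3.1c) have the form used in [17], with $\theta=0$. Unlike [17], we update $(x,y)$ jointly, before $z$, and without proximal terms. For problem (1.3), step (3.1a) is a projection of $z^k-u^k/\beta$ onto $C$.

**Assumption A**

(i) $F$ is convex and $\nabla F$ is $l$-Lipschitz.

(ii) $g$ is proper, and (3.1a) has a solution at every iteration.

(iii) There are $z^*\in\operatorname{dom}g$, $0\le\rho<\mu\le l$ and $\varepsilon\ge0$ such that

$$\mathcal R_\rho(W)\ge\Phi(z^*)+\frac\mu2\|EW-z^*\|^2-\varepsilon\qquad\text{for all }W.\tag{3.2}$$

(iv) For some $\delta\in(0,1)$,

$$\rho\le(1-\delta)\beta,\qquad\beta\le(1-\delta)\mu,\qquad\tau\ge12l/\delta .$$

For $\varepsilon=0$, inequality (3.2) is (1.4). The tolerance $\varepsilon$ will account for noise. The requirement $\mu\le l$ can always be met by increasing $l$, and every $\beta\in(\rho,\mu)$ satisfies (iv) for large $\tau$.

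We write

$$w^k=Ax^k,\qquad\kappa=\beta+2\tau,\qquad\lambda=\beta/\kappa,\qquad u^*=\nabla F(z^*).$$

By (iv), $\kappa\ge24l/\delta$.

**Lemma 3.1** *Under Assumption A, for every $k\ge0$ we have $u^k=\nabla F(z^k)$, $g(w^{k+1})=G(y^{k+1})+H(x^{k+1},y^{k+1})$, and*

$$w^{k+1}\in\arg\min_w\Big\{g(w)+\langle u^k,w-z^k\rangle+\frac\beta2\|w-z^k\|^2\Big\},\tag{3.3}$$

$$u^{k+1}+\kappa z^{k+1}=u^k+\kappa z^k+\beta(w^{k+1}-z^k).\tag{3.4}$$

*Proof* The optimality condition of (3.1b) says that the right side of (3.1c) equals $\nabla F(z^{k+1})$. Equation (3.4) is a rearrangement of (3.1c). The other two claims follow by minimizing first over $\{(x,y):Ax=w\}$ in (3.1a). □

The identity $u^1=\nabla F(z^1)$ holds for any $u^0$. A different initial multiplier therefore only shifts the analysis by one step.

Until the end of the proof of Theorem 3.1, all proofs use the following normalization. Replace $F$ and $g$ by

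$$F(z^*+\cdot)-F(z^*)-\langle u^*,\cdot\rangle\qquad\text{and}\qquad g(z^*+\cdot)-g(z^*)+\langle u^*,\cdot\rangle .$$

Subtract $z^*$ from $w^k$ and $z^k$, and subtract $u^*$ from $u^k$. This preserves (3.2)–(3.4) and the identity $u^k=\nabla F(z^k)$, and it gives

$$z^*=u^*=0,\qquad F(0)=g(0)=0 .$$

In these coordinates, comparing $w^{k+1}$ with $0$ in (3.3) yields

$$g(w^{k+1})+\langle u^k,w^{k+1}-z^k\rangle+\frac\beta2\|w^{k+1}-z^k\|^2\le-\langle u^k,z^k\rangle+\frac\beta2\|z^k\|^2 .\tag{3.5}$$

We now expose the hidden averaging. Let $W_0=0$. Let $W_{k+1}$ equal $w^{k+1}$ with probability $\lambda$ and otherwise be distributed as $W_k$. These random vectors serve only in the analysis. Put

$$\bar w^k=EW_k,\qquad h^k=z^k-\bar w^k,\qquad\bar u^k=u^k+\kappa h^k .$$

Since $\kappa\bar w^{k+1}=\kappa\bar w^k+\beta(w^{k+1}-\bar w^k)$, subtraction from (3.4) gives

$$\bar u^{k+1}=\bar u^k-\beta h^k=(1-\lambda)\bar u^k+\lambda u^k .\tag{3.6}$$

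Thus $z^k$ differs from an average of past nonconvex iterates by $(\bar u^k-u^k)/\kappa$, where $\bar u^k$ averages past multipliers. Our key function, in the normalized coordinates, is

$$V_k=F(z^k)+Eg(W_k)+\frac\rho2\operatorname{Var}W_k+\frac{\|u^k\|^2+\|\bar u^k\|^2}{2\kappa}.$$

**Lemma 3.2** (One-step estimate) *Under Assumption A,*

$$V_{k+1}\le(1-\lambda)V_k+\frac{\lambda\beta}2\|z^k\|^2 .$$

*Proof* Put $d=w^{k+1}-z^k$, $\Delta z=z^{k+1}-z^k$, $\Delta u=u^{k+1}-u^k$ and $f_k=F(z^k)+\|u^k\|^2/(2\kappa)$. By (3.4), $\Delta z+\Delta u/\kappa=\lambda d$. Using (2.2) and (2.3), we get

$$\begin{aligned}f_{k+1}-f_k-\lambda\langle u^k,d\rangle&=F(z^{k+1})-F(z^k)-\langle u^k,\Delta z\rangle+\frac{\|\Delta u\|^2}{2\kappa}\\&\le\frac l2\|\Delta z\|^2+\frac l{2\kappa}\langle\Delta u,\Delta z\rangle\le\frac{l\lambda^2}2\|d\|^2,\end{aligned}\tag{3.7}$$

where the last step uses $\langle\Delta u,\Delta z\rangle\ge0$. By (2.1) and (3.6),

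$$\begin{aligned}Eg(W_{k+1})&=(1-\lambda)Eg(W_k)+\lambda g(w^{k+1}),\\ \operatorname{Var}W_{k+1}&=(1-\lambda)\operatorname{Var}W_k+\lambda(1-\lambda)\|d+h^k\|^2,\\ \|\bar u^{k+1}\|^2&=(1-\lambda)\|\bar u^k\|^2+\lambda\|u^k\|^2-\lambda(1-\lambda)\kappa^2\|h^k\|^2 .\end{aligned}$$

The maximum over $h$ of $\rho\|d+h\|^2-\kappa\|h\|^2$ is $\frac{\rho\kappa}{\kappa-\rho}\|d\|^2$. Since $\rho\le\beta$, it follows that

$$(1-\lambda)\big(\rho\|d+h^k\|^2-\kappa\|h^k\|^2\big)\le\rho\,\frac{\kappa-\beta}{\kappa-\rho}\|d\|^2\le\rho\|d\|^2 .$$

Combining these relations with (3.7), we obtain

$$V_{k+1}\le(1-\lambda)V_k+\lambda\Big[F(z^k)+\frac{\|u^k\|^2}\kappa+g(w^{k+1})+\langle u^k,d\rangle+\frac{\rho+\lambda l}2\|d\|^2\Big].$$

Assumption A(iv) gives $\lambda l\le\delta\beta$, hence $\rho+\lambda l\le\beta$. By (3.5), the bracket is at most

$$F(z^k)-\langle u^k,z^k\rangle+\frac{\|u^k\|^2}\kappa+\frac\beta2\|z^k\|^2 .$$

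The first inequality of (2.2), with $z=z^k$ and $z'=0$, gives $F(z^k)-\langle u^k,z^k\rangle\le-\|u^k\|^2/(2l)$. The claim follows because $\kappa\ge2l$. □

**Lemma 3.3** (Lower estimate) *Under Assumption A,*

$$V_k+2\varepsilon\ge\Big(1-\frac\delta2\Big)\frac\mu2\|z^k\|^2 .$$

*Proof* Put $R_k=\mathcal R_\rho(W_k)$ and $\hat u=\nabla F(\bar w^k)$. Let $W'$ equal $0$ with probability $1/2$ and otherwise be distributed as $W_k$. By (3.2), (2.1) and (2.4),

$$\frac\mu8\|\bar w^k\|^2-\varepsilon\le\mathcal R_\rho(W')\le\frac{R_k}2-\frac{\|\hat u\|^2}{8l}+\frac\rho8\|\bar w^k\|^2 .$$

As $\rho<\mu$, this gives

$$\|\hat u\|^2\le4l(R_k+2\varepsilon).\tag{3.8}$$

Convexity gives $F(z^k)\ge F(\bar w^k)+\langle\hat u,h^k\rangle$. Also $\|u^k\|^2+\|\bar u^k\|^2\ge\frac12\kappa^2\|h^k\|^2$. Therefore

$$V_k\ge R_k+\langle\hat u,h^k\rangle+\frac\kappa4\|h^k\|^2\ge R_k-\frac2\kappa\|\hat u\|^2+\frac\kappa8\|h^k\|^2 .$$

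Now use (3.8), the bounds $\kappa\ge24l/\delta\ge24\mu/\delta$, and (3.2) for $W_k$:

$$V_k+2\varepsilon\ge\Big(1-\frac\delta3\Big)(R_k+2\varepsilon)+\frac\kappa8\|h^k\|^2\ge\frac\mu2\Big[\Big(1-\frac\delta3\Big)\|\bar w^k\|^2+\frac6\delta\|h^k\|^2\Big].$$

Since $z^k=\bar w^k+h^k$ and $(1-\delta/3)^{-1}+\delta/6\le(1-\delta/2)^{-1}$, the Cauchy–Schwarz inequality shows that the last bracket is at least $(1-\delta/2)\|z^k\|^2$. □

**Theorem 3.1** (Convergence to the global minimizer) *Suppose that Assumption A holds. For every $z^0$, the iterates of Algorithm 3.1 have the following properties.*

(i) *For all $k\ge0$,*

$$\|z^k-z^*\|^2\le\frac{4\kappa}\mu\Big(1-\frac{\beta\delta}{2\kappa}\Big)^k\|z^0-z^*\|^2+\frac{16\varepsilon}{\delta\mu}.$$

(ii) *If $\varepsilon=0$, then $z^*$ is the unique global minimizer of $\Phi$. Moreover, $(Ax^k,z^k,u^k)$ converges to $(z^*,z^*,u^*)$, and $F(Ax^k)+G(y^k)+H(x^k,y^k)$ converges to the optimal value of (1.1), both R-linearly.*

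(iii) *The parameters $\beta=(\rho+\mu)/2$ and $\tau=24\mu l/(\mu-\rho)$ are admissible. For $\varepsilon=0$ they give*

$$\|z^k-z^*\|^2\le\frac{200\,l}{\mu-\rho}\Big(1-\frac{(\mu-\rho)^2}{400\mu l}\Big)^k\|z^0-z^*\|^2 .$$

*Proof* (i) Put $\hat V_k=V_k+2\varepsilon$. Lemma 3.3 and Assumption A(iv) give

$$\frac\beta2\|z^k\|^2\le\frac{1-\delta}{1-\delta/2}\hat V_k\le\Big(1-\frac\delta2\Big)\hat V_k .$$

By Lemma 3.2, $\hat V_{k+1}\le(1-\lambda\delta/2)\hat V_k+2\lambda\varepsilon$. Since $2\varepsilon\le4\varepsilon/\delta$, induction gives

$$\hat V_k\le(1-\lambda\delta/2)^kV_0+4\varepsilon/\delta .$$

From $W_0=0$, $\|u^0\|\le l\|z^0\|$ and $l\le\kappa/24$, we get

$$V_0\le\Big(\frac l2+\frac{l^2+(l+\kappa)^2}{2\kappa}\Big)\|z^0\|^2\le\kappa\|z^0\|^2 .$$

Finally, $\|z^k\|^2\le4\hat V_k/\mu$ by Lemma 3.3.

(ii) A constant $W$ in (3.2) gives $\Phi(w)\ge\frac\mu2\|w\|^2$, which is the first claim. Next let $W$ equal $w$ with probability $t$ and $0$ otherwise. Dividing (3.2) by $t$ and letting $t\downarrow0$ gives $g(w)\ge-\frac\rho2\|w\|^2$. Together with (3.5), this yields

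$$\frac{\beta-\rho}2\|w^{k+1}\|^2\le g(w^{k+1})+\frac\beta2\|w^{k+1}\|^2\le\langle\beta z^k-u^k,w^{k+1}\rangle\le2l\|z^k\|\|w^{k+1}\|.$$

Hence $\|w^{k+1}\|=O(\|z^k\|)$ and $0\le\Phi(w^{k+1})=O(\|z^k\|^2)$. Also $\|u^k\|\le l\|z^k\|$. Part (i) and Lemma 3.1 give the remaining claims.

(iii) Take $\delta=(\mu-\rho)/(2\mu)$. Then $\beta=(1-\delta)\mu$, $\rho\le\beta^2/\mu=(1-\delta)\beta$ and $\tau=12l/\delta$. Insert $\beta\ge\mu/2$ and $\kappa\le25l/\delta$ into (i). □

For convex problems, inertia improves the dependence on $l/\mu$ to its square root. The next theorem excludes such an improvement here. It also shows that the factor $(\mu-\rho)^2$ is unavoidable.

**Theorem 3.2** (Optimality of the rate) *Let $0\le\rho<\mu$, $l\ge100\mu$, $K\ge1$ and $p=4K+4$. There is a convex quadratic $F$ on $R^p$ with an $l$-Lipschitz gradient for which the following holds. For every deterministic projection method making $K$ queries, there are a finite set $C$ and a unit vector $z^*\in C$ such that (3.2) holds with $g=\iota_C$ and $\varepsilon=0$, while the output $\hat z$ satisfies*

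$$\|\hat z-z^*\|^2\ge\Big(1-\frac{30(\mu-\rho)^2}{\mu l}\Big)^K .$$

*Proof* Let $\mathcal N$ be a subspace of dimension $2K+2$ and let $F(z)=\frac l2\operatorname{dist}^2(z,\mathcal N)$. Put

$$\eta=\frac{30(\mu-\rho)^2}{\mu l}\le0.3,\qquad s=\frac{\mu+\rho}{2\mu}\in\Big[\frac12,1\Big).$$

For $0\le j\le K$, let $D_j=(1-\eta)^j$ and $d_j=(D_j-D_{j+1})^{1/2}$, where $D_{K+1}=0$. Then $D_j\le d_j^2/\eta$. Given orthonormal systems $e_0,\dots,e_K$ in $\mathcal N$ and $a_0,\dots,a_K$ in $\mathcal N^\perp$, define

$$c_j=\sum_{i<j}d_ie_i,\qquad w_j=c_j+\sqrt{sD_j}\,a_j\quad(0\le j\le K),\qquad z^*=w_{K+1}=c_{K+1}.$$

Let $C=\{w_0,\dots,w_{K+1}\}$. Note that $\|z^*\|=1$ and $F(z^*)=0$.

*Step 1: the growth condition holds for all such systems.* Let $\pi_j=\Pr(W=w_j)$, $P_j=\pi_0+\dots+\pi_j$ and $P_{-1}=0$. With all sums over $0\le j\le K$, put

$$X=\sum D_j\pi_j^2,\qquad S=\sum d_j^2P_j^2,\qquad T=\sum d_j^2P_j(1-P_j).$$

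For any function $\phi$ with $\phi(0)=0$, summation by parts gives

$$\sum d_j^2\phi(P_j)=\sum D_j\big(\phi(P_j)-\phi(P_{j-1})\big).\tag{3.9}$$

Orthogonality, and (3.9) with $\phi(t)=t$, show that

$$2F(EW)=lsX,\qquad\|EW-z^*\|^2=S+sX,\qquad E\|W-z^*\|^2=(1+s)(S+T).$$

Consequently

$$\begin{aligned}2\mathcal R_\rho(W)-\mu\|EW-z^*\|^2&=(l-\mu-\rho)sX+\rho(1+s)T-(\mu-s\rho)S\\&\ge\frac{2l}5X+\rho T-\frac32(\mu-\rho)S .\end{aligned}\tag{3.10}$$

We show that the last expression is nonnegative.

Suppose first that $\rho\le\mu/2$. Taking $\phi(t)=t^2$ in (3.9) gives $S\le2\sum D_j\pi_jP_j\le2\sqrt{XS/\eta}$. Thus $S\le4X/\eta$, and $\frac32(\mu-\rho)S\le\frac{2l}5X$.

Suppose next that $\rho>\mu/2$. Take $\phi(t)=3t^2-2t^3$. On $[0,1]$ it satisfies $\phi(t)\ge t^2$, $\phi'(t)\le3\sqrt{t(1-t)}$ and $|\phi''|\le6$. Hence (3.9) gives

$$S\le\sum D_j\big(\phi'(P_j)\pi_j+3\pi_j^2\big)\le3\sqrt{XT/\eta}+3X .$$

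By Young's inequality,

$$\frac32(\mu-\rho)S\le\frac\mu2T+\Big(\frac{81(\mu-\rho)^2}{8\mu\eta}+\frac92(\mu-\rho)\Big)X\le\rho T+\Big(\frac{27}{80}+\frac9{400}\Big)lX .$$

The last coefficient is less than $2/5$. In both cases (3.10) is nonnegative, which proves (3.2).

*Step 2: choice of the systems.* We use a resisting oracle in the sense of [20]. Denote the queries by $v_0,\dots,v_{K-1}$ and the output by $v_K$. Once $v_t$ is announced, choose unit vectors $e_t\in\mathcal N$ and $a_t\in\mathcal N^\perp$ orthogonal to $v_0,\dots,v_t$ and to all previously chosen vectors. This imposes at most $2K+1$ linear conditions in each subspace, so it is possible. For $t<K$, answer with the first nearest point to $v_t$ among $w_0,\dots,w_t$.

For the final set $C$ and every $j\ge t$,

$$\|v_t-w_j\|^2=\|v_t-c_t\|^2+D_t-(1-s)D_j .$$

This is strictly increasing in $j$, so every answer was the correct projection onto $C$. Finally, $\|v_K-z^*\|^2\ge\langle z^*-v_K,e_K\rangle^2=D_K$. □

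**Remark 3.2** Inequality (3.2) remains true when $\rho$ is increased. Letting $\rho\uparrow\mu$ in Theorem 3.2 therefore covers the boundary case. For $\rho=\mu\le l/100$, no deterministic projection method reduces the error by a fixed factor in a number of steps independent of the dimension.

## 4 Examples

The first example isolates the role of the dual-relaxed term. The second verifies Assumption A for linear inverse problems and shows what happens beyond the threshold.

**Example 4.1** Let $0<\rho<\mu$, $l\ge3\mu^2/\rho$ and $\nu=\sqrt{\rho/\mu}$. In $R^3$, with standard basis $e_1,e_2,e_3$, take $A=I$, $g=\iota_C$ and

$$F(z)=\tfrac12(\mu z_1^2+lz_2^2),\qquad C=\{0,\ e_1,\ e_2+\nu e_3,\ -e_2+\nu e_3\},\qquad z^*=0 .$$

Let $W$ give weights $\pi_1,\pi_+,\pi_-$ to the last three points, and put $P=\pi_++\pi_-$. Then

$$2\mathcal R_\rho(W)-\mu\|EW\|^2=\rho\pi_1(1-\pi_1)+(l-\mu-\rho)(\pi_+-\pi_-)^2+(\mu+\rho)\nu^2P(1-P)\ge0 .$$

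So Algorithm 3.1, with the parameters of Theorem 3.1(iii), converges to $0$ from every $(z^0,u^0)$.

Now delete the term $2\tau(z^{k+1}-z^k)$ from (3.1c) and keep everything else. *For every $\beta>0$ and $\tau\ge0$, the resulting method has an orbit that does not converge to $z^*$.* This includes ordinary ADMM, which is the case $\tau=0$.

To see this, note that its last two steps are equivalent to

$$u^{k+1}=u^k+\beta(w^{k+1}-z^{k+1})=\nabla F(z^{k+1})+2\tau(z^{k+1}-z^k).\tag{4.1}$$

If $\beta>2\mu$, then $w=z=e_1$, $u=\mu e_1$ is a fixed point, since $e_1$ is the unique projection of $(1-\mu/\beta)e_1$.

If $\beta\le2\mu$, put $l'=l+4\tau$ and $\zeta=\beta/(2l'+\beta)$. The sequences

$$w^k=(-1)^ke_2+\nu e_3,\qquad z^k=(-1)^k\zeta e_2+\nu e_3,\qquad u^k=(-1)^kl'\zeta e_2$$

satisfy (4.1). Moreover, $z^k-u^k/\beta=(-1)^{k+1}te_2+\nu e_3$ with $t=(l'-\beta)/(2l'+\beta)>0$. Its unique projection is $w^{k+1}$ provided that $(1-t)^2<t^2+\nu^2$. This holds because

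$$1-2t=\frac{3\beta}{2l'+\beta}<\frac{3\mu}l\le\nu^2 .$$

The method therefore has a cycle of period two. The projected gradient method with step $1/\beta$ has the same fixed point for $\beta>2\mu$ and the same cycle $(w^k)$ for $\beta\le2\mu$, now with $t=l/\beta-1>1/2$.

**Example 4.2** Consider (1.3), where $C\subset R^p$ is any closed set with at least two points, $B\in R^{n\times p}$, and $b=Bz^*+\xi$ with $z^*\in C$. Define the feasible directions, their width and the noise level by

$$\mathcal D=\{0\}\cup\Big\{\frac{w-z^*}{\|w-z^*\|}:w\in C,\ w\ne z^*\Big\},\qquad\omega=\omega(\mathcal D),\qquad\Xi=\sup_{a\in\mathcal D}\langle\xi,Ba\rangle .$$

For $r>1$, let $S_r$ be the set of unit vectors in $r\operatorname{conv}\mathcal D$.

**Lemma 4.1** *Suppose that $\|Bd\|\ge\sigma>0$ for all $d\in S_r$, and let $r^{-2}<\gamma<1$. Then inequality (3.2) holds with*

$$\rho=\gamma\sigma^2,\qquad\mu=(1-\gamma)\sigma^2,\qquad\varepsilon=\frac{\Xi^2}{2(\gamma-r^{-2})\sigma^2}.$$

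*Proof* Put $\Delta=EW-z^*$ and $M=E\|W-z^*\|^2=\|\Delta\|^2+\operatorname{Var}W$. The vector $\Delta$ is a nonnegative combination of elements of $\mathcal D$ with total weight $E\|W-z^*\|\le\sqrt M$. Since $0\in\mathcal D$, we have $\Delta\in\sqrt M\operatorname{conv}\mathcal D$.

If $M<r^2\|\Delta\|^2$, then $\Delta/\|\Delta\|\in S_r$. Hence, in all cases,

$$\|B\Delta\|^2\ge\sigma^2(\|\Delta\|^2-r^{-2}M).$$

Also $\langle\xi,B\Delta\rangle\le\Xi\sqrt M\le\frac12(\gamma-r^{-2})\sigma^2M+\varepsilon$. It follows that

$$F(EW)-F(z^*)=\tfrac12\|B\Delta\|^2-\langle\xi,B\Delta\rangle\ge\frac{\sigma^2}2\big((1-\gamma)\|\Delta\|^2-\gamma\operatorname{Var}W\big)-\varepsilon .\qquad\square$$

**Theorem 4.1** (Recovery) *Suppose that $\|Bd\|\ge\sigma>0$ on $S_r$ for some $r>\sqrt2$, and put $\delta=\frac14-\frac1{2r^2}$. If $0<\beta\le\sigma^2/2$ and $\tau\ge12\|B\|^2/\delta$, then for every $z^0$ the iterates of Algorithm 3.1 satisfy*

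$$\|z^k-z^*\|^2\le\frac{4\kappa}\beta\Big(1-\frac{\beta\delta}{2\kappa}\Big)^k\|z^0-z^*\|^2+\Big(\frac{2\Xi}{\delta\beta}\Big)^2 .$$

*Proof* After decreasing $\sigma$, we may assume $\sigma^2=2\beta$. Apply Lemma 4.1 with $\gamma=\frac12-\delta=r^{-2}+\delta$. It gives

$$\rho=(1-2\delta)\beta,\qquad\mu=(1+2\delta)\beta,\qquad\varepsilon=\Xi^2/(4\delta\beta).$$

We have $\mu\le\sigma^2\le\|B\|^2=:l$ and $(1-\delta)(1+2\delta)\ge1$. Thus Assumption A holds, and Theorem 3.1(i) applies. □

**Corollary 4.1** *Let $\xi=0$ and $t>0$. In each case below, for all sufficiently small $\beta$ and sufficiently large $\tau$, Algorithm 3.1 converges R-linearly to $z^*$ from every starting point. In (i) and (ii) the pair $(C,z^*)$ is fixed, and the conclusion holds with probability at least $1-e^{-t^2/2}$.*

(i) *$B$ is standard Gaussian and $\sqrt{n-1}>\sqrt2\,\omega+t$.*

(ii) *The rows of $B$ are independent copies of $\varphi$, $\Pr(|\langle\varphi,d\rangle|\ge2\alpha)\ge\pi_0$ for all unit vectors $d$ and some $\alpha>0$, and $\alpha\pi_0\sqrt n>3\omega_n(\mathcal D)+\alpha t$.*

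(iii) *$C$ is the set of vectors with at most $s$ nonzero entries, and $\|d\|_1>2\sqrt s\,\|d\|$ for every nonzero $d\in\ker B$. The same holds for matrices of rank at most $s$, with the nuclear and Frobenius norms.*

*Proof* We have $\omega(S_r)\le r\omega$ and $\omega_n(S_r)\le r\omega_n(\mathcal D)$. Lemma 2.2 then verifies the hypothesis of Theorem 4.1, with $r$ slightly larger than $\sqrt2$ in case (i) and with $r=3/2$ in case (ii).

In case (iii), the elements of $\mathcal D$ have at most $2s$ nonzero entries. Hence $S_r$ lies in the compact set $\{d:\|d\|=1,\ \|d\|_1\le r\sqrt{2s}\}$. For $r$ slightly larger than $\sqrt2$ this set misses $\ker B$, so $\|Bd\|$ has a positive minimum on it. For matrices, argue in the same way with singular values. □

**Remark 4.1** The condition in (iii) is the classical kernel condition that guarantees recovery by $\ell_1$ minimization [14]. Here it suffices for a method that applies hard thresholding at level $s$, whatever the restricted condition number of $B$.

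Theorem 3.1 also covers the restricted isometry setting of [4, 11]. Suppose that $\xi=0$ and $a\|w-w'\|^2\le\|B(w-w')\|^2\le a'\|w-w'\|^2$ on $C$. Writing a variance as half the mean squared distance between two independent copies, we get

$$\|B(EW-z^*)\|^2=E\|B(W-z^*)\|^2-\operatorname{Var}(BW)\ge a\|EW-z^*\|^2-(a'-a)\operatorname{Var}W .$$

So (3.2) holds with $\mu=a$, $\rho=a'-a$ and $\varepsilon=0$, and $\rho<\mu$ means $a'<2a$.

**Remark 4.2** A smooth coupling is covered as well. Let $A=I$, $G=\iota_C$, $H(x,y)=\frac c2\|x-y\|^2$ and $\xi=0$. Then $g=\frac c2\operatorname{dist}^2(\cdot,C)$, and (3.1a) still costs one projection. Suppose that Assumption A(iii) holds for $\iota_C$ with $\varepsilon=0$, and translate so that $z^*=0$.

Write $W=Y+Z$, where $Y$ is a projection of $W$ onto $C$. The seminorm $|W|=(\|B\,EW\|^2+\rho\operatorname{Var}W)^{1/2}$ satisfies $|Z|^2\le lE\|Z\|^2$. Therefore

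$$\sqrt\mu\,\|EW\|\le|Y|+\sqrt\mu\,\|EZ\|\le|W|+2\big(lE\|Z\|^2\big)^{1/2}.$$

By the Cauchy–Schwarz inequality, (3.2) holds for $g$ with $\mu$ replaced by $\mu/(1+4l/c)$. This exceeds $\rho$ for large $c$.

By Lemma 2.2(i), about $\omega^2$ exact Gaussian measurements already determine $z^*$ within $C$. The next theorem shows that the additional factor $2$ in Corollary 4.1(i) is needed to find it.

**Theorem 4.2** (Sharpness of the constant 2) *For every $\vartheta\in(0,1)$ there are an integer $J$ and $c>0$ with the following property. For all large $n$ and $p=Jn$, there is a finite set $\mathcal A$ of unit vectors in $R^p$ such that, if $z^*$ is uniform on the sphere, $C=\mathcal A\cup\{z^*\}$ with $z^*$ listed last, and $B$ is an independent standard Gaussian matrix, then:*

(i) *With probability at least $1-e^{-n}$, we have $n\ge(2-\vartheta)\omega^2$.*

(ii) *Every projection method, possibly randomized, that is given $B$ and $Bz^*$ and makes at most $e^{cn}$ queries outputs a point within distance $1/2$ of $z^*$ with probability at most $e^{-cn}$.*

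*Proof* Put $\alpha=J^{-1/2}$ and $\psi(\alpha)=-\alpha^{-2}\log(1-(\alpha+3\alpha^2)^2)$. Since $\psi(\alpha)\to1$ as $\alpha\to0$, we can fix $J$ so that

$$\alpha<\frac1{10},\qquad\frac{\psi(\alpha)}{2-4\alpha}<\frac1{2-\vartheta}.\tag{4.2}$$

Take an $\alpha^2$-net of the sphere with $N_0\le(3/\alpha^2)^p$ points. Let $\pi_*$ be the measure of a cap $\{a:\langle a,v\rangle\ge\alpha+3\alpha^2\}$, and let $M=\lfloor\pi_*^{-1}\log N_0\rfloor+1$. The probability that $M$ independent uniform points miss the cap around some net point is at most $N_0e^{-\pi_*M}<1$. So there is a set $\mathcal A$ of at most $M$ unit vectors with

$$\max_{a\in\mathcal A}\langle a,v\rangle\ge(\alpha+2\alpha^2)\|v\|\qquad\text{for all }v\in R^p .\tag{4.3}$$

By Lemma 2.3, $2\log M=(\psi(\alpha)+o(1))n$. As (4.2) implies $\psi(\alpha)<2$, we have $M\le e^n$ for large $n$.

(i) Outside an event of probability at most $Me^{-2p\alpha^2}\le e^{-n}$, every $a\in\mathcal A$ satisfies $\langle a,z^*\rangle\le2\alpha$, and hence $\|a-z^*\|^2\ge2-4\alpha$. The expected maximum of $M$ standard normal variables is at most $\sqrt{2\log M}$. Therefore

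$$\omega\le\frac{E\max_{a\in\mathcal A}\langle\mathsf g,a\rangle+E|\langle\mathsf g,z^*\rangle|}{\sqrt{2-4\alpha}}\le\frac{\sqrt{2\log M}+1}{\sqrt{2-4\alpha}} .$$

By (4.2), this gives $\omega^2\le n/(2-\vartheta)$ for large $n$.

(ii) Run the method with the projection onto $\mathcal A$ in place of the projection onto $C$, stopping after at most $K\le e^{cn}$ queries. Let $v_0,\dots,v_{K-1}$ be its queries and $v_K$ its output, padded with zeros if necessary. These vectors depend only on $B$, on $Bz^*$ and on the random seed.

Let $\Pi$ be the orthogonal projector onto the row space of $B$. Given the data and the seed, $\Pi z^*$ is determined, and

$$z^*=\Pi z^*+\sqrt{1-\|\Pi z^*\|^2}\,\zeta,$$

where $\zeta$ is uniform on the unit sphere of $\ker B$. This kernel has dimension $p-n\ge p/2$. By Lemma 2.3, for each $t$,

$$\Pr\big(\langle v_t,\zeta\rangle>\alpha^2\|v_t\|\big)\le e^{-n\alpha^2/4}.$$

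The variable $\|\Pi z^*\|^2$ has the law of $\sum_{i\le n}\mathsf g_i^2/\sum_{i\le p}\mathsf g_i^2$, and $n/p=\alpha^2$. Chi-square concentration [26] gives $\Pr(\|\Pi z^*\|>\alpha+\alpha^2)\le e^{-c_1n}$ for large $n$, with $c_1=c_1(\alpha)>0$. Thus, outside an event of probability at most $e^{-c_1n}+(K+1)e^{-n\alpha^2/4}$,

$$\langle v_t,z^*\rangle\le(\alpha+2\alpha^2)\|v_t\|\qquad(0\le t\le K).$$

When these inequalities hold, (4.3) shows that the two oracles answer every $v_t$ with $t<K$ identically, because all points of $C$ are unit vectors. By induction, the true run coincides with the simulated one. Its output satisfies $\|v_K-z^*\|^2\ge1-(\alpha+2\alpha^2)^2>1/4$. Any $c<\min\{c_1,\alpha^2/8\}$ now gives (ii) for large $n$. □

**Corollary 4.2** (Sharpness of the threshold) *For every $\chi>1$ there are $\Lambda,c'>0$ such that, in arbitrarily large dimensions $p$, the following holds for some parameters with $\rho=\chi\mu$ and $l\le\Lambda\mu$. Consider the problems (1.3) with $\|B\|^2\le l$ and $\|z^*\|=1$ that satisfy (1.4). No projection method, even a randomized one, with at most $e^{c'p}$ queries finds a point within distance $1/2$ of $z^*$ with probability at least $1/2$ on each of them.*

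*Proof* Let $\gamma=\chi/(1+\chi)>1/2$. Choose $r$ and $\vartheta>0$ with $1/\gamma<r^2<2-\vartheta$, and take the random problem of Theorem 4.2. By part (i) of that theorem and Lemma 2.2(i), there is $c_2>0$ such that $\|Bd\|\ge c_2\sqrt n$ on $S_r$, except with exponentially small probability. With a similar exception, $\|B\|\le\sqrt p+2\sqrt n$ [26].

By Lemma 4.1, the problem then belongs to the stated class, with $\mu=(1-\gamma)c_2^2n$, $\rho=\chi\mu$ and $l=(\sqrt J+2)^2n$. A method succeeding on the whole class would succeed on the random problem with probability at least $1/2-o(1)$. For $c'=c/J$, this contradicts Theorem 4.2(ii). □

## 5 Conclusion

With a small penalty, the dual-relaxed term makes a two-block ADMM average its nonconvex iterates and thereby act on a proximal hull relaxation. When $F$ is convex and smooth, the subproblems are solved globally, and (1.4) holds with $\rho<\mu$, the method finds the global minimizer at a linear rate. The threshold $\rho=\mu$ and the Gaussian sample size $2\omega^2$ cannot be improved by any efficient projection method. For $l\ge100\mu$, the order of the rate is optimal among deterministic ones.

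These lower bounds count projections and concern the worst case over sets, so particular sets may admit better algorithms. We have not determined whether randomization can improve the rate below the threshold, or whether the joint step in $(x,y)$ can be replaced by alternating steps.
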